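\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\bf A Short Consistency Proof for Structural Change-point Detection via Dynamic Sparse Subspace Learning, under Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The channels of a data stream are often tied together by linear relations that switch at unknown times. Dynamic sparse subspace learning, due to Xu, Wu, Yue and Li, locates the switches by fitting LASSO regressions on segments and charging a penalty $\lambda_2$ per segment. We give a short proof of its consistency theorem, in which the number of changes, their locations and the coefficients are all read off from one inequality. The dimension and the number of changes are fixed, and the noise is i.i.d.\ with finite positive variance. The printed theorem is false if taken literally, so we prove a corrected one. The second moments of the signal must be stable within segments, adjacent limiting coefficients must differ, and $\lambda_2$ must be of smaller order than the sample size $N$. To exclude false detections, $\lambda_2$ must also exceed a threshold that grows with $N$. Counterexamples show that none of these conditions can be deleted.
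\end{abstract}

\section{Introduction}

Sensor arrays in manufacturing, neuroscience and motion capture record many channels at once. A single channel can often be reconstructed from a few others, and a fault or a new activity alters the rule of reconstruction. Such an event is called a structural change. Xu et al.\ (2020) introduced dynamic sparse subspace learning (DSSL) to detect it, building on the sparse subspace clustering of Elhamifar and Vidal (2013) and the fused LASSO model of Zhang et al.\ (2020). Their main result, Theorem~2, makes three assertions for a segment penalty $\lambda_2$ above a constant threshold. No change is missed. No change is reported far from a true one. When the number of changes is estimated correctly, the locations and coefficients converge, and the coefficients respect the subspaces.

One established route to results of this kind compares the fitted partition with the true one over the whole sample. For changes in mean, see Yao (1988), Lavielle and Moulines (2000) and Boysen et al.\ (2009). Lavielle (1999) and Bardet et al.\ (2010) treat more general contrasts, and are the closest precedents for our setting. The latter work restricts the parameter to a compact set and caps the number of segments. DSSL has neither restriction. A fitted segment may be a single observation, with a singular Gram matrix and very large coefficients.

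A second route is local. Wang et al.\ (2020), and Rinaldo et al.\ (2021) for LASSO regression, classify fitted segments by the number of true changes they contain and argue case by case. Zheng et al.\ (2019) reduce consistency to five probability bounds for regions with at most one change, which must then be verified for the model at hand. These analyses give localization rates, which are not our aim, and they use Gaussian or sub-Gaussian concentration to do so.

Our simplification starts from the fact that the measurement noise adds a ridge term to the limiting loss. The error in the empirical loss is therefore bounded by a multiple of the limiting loss itself, however large the coefficients are. Since losses are nonnegative, one estimate covers all segments, long or short. We then replace a run of consecutive fitted segments by the truth. This gives a single inequality, which we apply once to one segment and once to the whole sample. The proof needs no compactness argument, cap on the number of segments, classification of segments or preliminary theorem on the LASSO. Its probabilistic inputs are the strong law of large numbers and Kolmogorov's maximal inequality.

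The ingredients have precedents. Comparison with a competing partition is common to both routes above. Relative-error comparison of empirical and population losses is familiar in learning theory (Bartlett and Mendelson, 2006). The step from squared error to locations is the screening argument of Lin et al.\ (2016), and exact zeros are obtained from the LASSO optimality conditions, as in Meinshausen and B\"uhlmann (2006). What we contribute is the way they are combined, together with the correction of the statement. The supplement containing the original proof was not available to us, so we make no claim about its steps. We use no result of Xu et al.\ (2020).

We do not prove the printed statement verbatim, because it is false. We add two assumptions, stability of second moments and identifiability. Under them, the first assertion holds for every $\lambda_2=o(N)$, including every constant, and the third holds for every $\lambda_2$. The second holds for $\lambda_2=o(N)$ above a threshold that depends on the sample, and it can fail for every constant $\lambda_2$.

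Section~2 fixes the model and Section~3 states the theorem, whose complete proof is Appendix~A. Section~4 lowers the threshold to order $\log N$ under stronger assumptions that include Gaussian noise. Section~5 contains the counterexamples, and Section~6 concludes.

\section{Multiple Structural Change-point Modeling}

\subsection{Illustration of the Structural Change}

Take two channels whose noise-free values are $(1,1)'$ during the first half of the sample and $(1,-1)'$ during the second. The relation $X_2=X_1$ gives way to $X_2=-X_1$, so there is one structural change, at relative position $1/2$. The counterexamples of Section~5 are variations on this stream.

\subsection{Notations and Basic Assumptions}

We observe $Y=(y_1,\dots,y_N)$, where $y_t=x_t+\epsilon_t\in\mathbb R^p$ and $p\ge2$ is fixed. The signal $x_t$ is deterministic and may depend on $N$. The entries of the noise vectors are i.i.d.\ with mean $0$ and variance $\sigma_0^2\in(0,\infty)$. Fix $C\ge1$ and $0=\gamma_0^0<\gamma_1^0<\dots<\gamma^0_{C+1}=1$, and put $\tau_c^0=\lfloor N\gamma_c^0\rfloor$ and $\gamma^0=(\gamma^0_1,\dots,\gamma^0_C)$. The $c$th true segment is the integer interval $(\tau^0_{c-1},\tau^0_c]$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_1$ for the sum of the absolute values of the entries.

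\medskip\noindent
{\bf Assumption A1.} (Subspace Assumption)
{\it On the $c$th true segment, $x_t=A^{(c)}\phi_t$, where $A^{(c)}$ is a fixed $p\times d$ matrix and $\phi_t$ lists the values of the basis functions. On each segment the channels and the basis functions are divided into groups, one per subspace, and a channel has nonzero coefficients only on basis functions of its own group.}

\medskip\noindent
{\bf Assumption A2.} (Self-Expressive Assumption)
{\it On each true segment, every noise-free channel is a linear combination of the other channels in its group.}

\medskip
These are the assumptions of Xu et al.\ (2020) in matrix form, with any shift function counted as a basis function. A2 motivates the estimator, but the proof does not need it. The next assumption is the first of our two additions. For $t$ in the $c$th true segment, put
\[
G_t=A^{(c)}A^{(c)\prime},\qquad \Sigma_t=\Sigma^{(c)}=G_t+\sigma_0^2I .
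\]

\noindent
{\bf Assumption A3.} (Stability Assumption)
\[
\max_{n\le N}\Big\|\sum_{t\le n}(x_tx_t'-G_t)\Big\|=o(N).
\]

The limit formulas of Xu et al.\ (2020) already presuppose that $x_tx_t'$ averages to $G_t$ over a whole true segment. A3 asks for the same on each fixed fraction of a segment. For example, if the basis functions are $\sqrt2\cos(\omega_qt)$ with distinct fixed $\omega_q\in(0,\pi)$, the maximum in A3 is bounded.

\subsection{Model Formulation}

Throughout, $B=(\beta_{ij})$ ranges over $p\times p$ matrices with zero diagonal, and $J$ over nonempty integer intervals in $(0,N]$. The cost of using $B$ on $J$ is
\[
Q_J(B)=\frac12\sum_{t\in J}\|(I-B)y_t\|^2+\lambda_1(|J|)\,\|B\|_1 ,
\]
where $\lambda_1(n)\ge0$ and $\lambda_1(n)/n\to\lambda_{1,0}\in[0,\infty)$. This includes the choice $\lambda_1(n)=\lambda_{1,0}n$ of Xu et al.\ (2020). The DSSL estimator $(\hat C,\hat\tau_c,\hat B^{(c)})$ is any solution of
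\begin{equation}\label{dssl}
\min_{\substack{m\ge0,\ 0=\tau_0<\dots<\tau_{m+1}=N\\ B_1,\dots,B_{m+1}}}\
\sum_{c=1}^{m+1}\big\{Q_{(\tau_{c-1},\tau_c]}(B_c)+\lambda_2\big\}.
\end{equation}
The penalty $\lambda_2\ge0$ may depend on $N$ and on the data.

The limiting cost of one observation is
\[
L_t(B)=\frac12\tr\{(I-B)\Sigma_t(I-B)'\}+\lambda_{1,0}\|B\|_1 .
\]
It is $\sigma_0^2$-strongly convex, because $\Sigma_t\succeq\sigma_0^2I$. It therefore has a unique minimizer $B_t^0$, whose value on the $c$th true segment we call $B^{(c)}$. Let $A_i$ be row $i$ of $A=A^{(c)}$, and let $A_{-i}$ consist of the other rows. The off-diagonal part of row $i$ of $B^{(c)}$ is
\begin{equation}\label{net}
\arg\min_\beta\ \frac12\|A_i-\beta A_{-i}\|^2+\frac{\sigma_0^2}2\|\beta\|^2+\lambda_{1,0}\|\beta\|_1 ,
\end{equation}
which equals $A_iA_{-i}'(A_{-i}A_{-i}'+\sigma_0^2I)^{-1}$ when $\lambda_{1,0}=0$. These are the limits in Theorem~1 of Xu et al.\ (2020). Our second addition says that each change is visible in them.

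\medskip\noindent
{\bf Assumption A4.} (Identifiability Assumption)
{\it $B^{(c)}\ne B^{(c+1)}$ for $c=1,\dots,C$.}

\medskip
Conditions of this form are standard; see Hypothesis~B of Bardet et al.\ (2010).

\section{Asymptotic Properties}

Put $\hat\gamma=(\hat\tau_1,\dots,\hat\tau_{\hat C})/N$ and $\rho(a,b)=\max_i\min_j|a_i-b_j|$, with $\rho=\infty$ if either list is empty. The following notion is due to Wang and Xu (2013).

\medskip\noindent
{\bf Definition 1 (LASSO Subspace Detection Property)}\\
Row $i$ of a coefficient matrix has this property if it is nonzero and vanishes outside the group of channel $i$. The matrix has the property if all its rows do.

\medskip\noindent
{\bf Theorem 1.}\\
{\it In the model of Section~2, assume A1, A3 and A4. There is a threshold $\lambda_{2,0}>0$, depending on the sample $Y$ and on the model, with $\lambda_{2,0}=o_P(N)$, such that the following hold for every solution of (\ref{dssl}) as $N\to\infty$.

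\smallskip\noindent
(1). If $\lambda_2=o_P(N)$, then $\rho(\gamma^0,\hat\gamma)\pto0$.

\smallskip\noindent
(2). If $\lambda_2=o_P(N)$ and $P(\lambda_2>\lambda_{2,0})\to1$, then $P(\hat C=C)\to1$ and $\rho(\hat\gamma,\gamma^0)\pto0$.

\smallskip\noindent
(3). For any $\lambda_2$, on the event $\hat C=C$,
\[
\hat\gamma_c\pto\gamma_c^0\quad(1\le c\le C),\qquad
\hat B^{(c)}\pto B^{(c)}\quad(1\le c\le C+1).
\]
On the same event, if $0<\lambda_{1,0}<\|A_i^{(c)}A_{-i}^{(c)\prime}\|_\infty$, then row $i$ of $\hat B^{(c)}$ has the LASSO Subspace Detection Property with probability tending to one.}

\medskip
In (3), ``on the event'' means that the probability that $\hat C=C$ and the conclusion fails (for a limit, by more than any fixed amount) tends to zero.

Appendix~A contains the proof. The three parts correspond to the three assertions of Theorem~2 of Xu et al.\ (2020). By (\ref{net}), part (3) includes all the coefficient properties that their theorem imports from their Theorem~1. Parts (1) and (3) need no threshold. Part (2) also gives the correct number of changes, which the original leaves as a hypothesis.

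\section{Parameter Selection}

The range of penalties in Theorem 1(2) contains deterministic sequences, since any $o_P(N)$ variable lies below some deterministic $o(N)$ sequence with probability tending to one. Some upper restriction on $\lambda_2$ is unavoidable. Indeed, if $\lambda_2>\frac12\sum_t\|y_t\|^2$, one segment with $B=0$ beats every partition with a change-point. With light tails, the lower threshold can be made logarithmic.

\medskip\noindent
{\bf Theorem 2.}\\
{\it In Theorem~1, suppose also that the noise is Gaussian, that $\lambda_1(n)=\lambda_{1,0}n$, and that the maximum in A3 is bounded in $N$. Then one may take $\lambda_{2,0}=K\log N$, with $K$ depending only on the model.}

\medskip
This complement is proved in Appendix~B and plays no part in the proof of Theorem~1. Case~I below shows that the order $\log N$ cannot be lowered in general.

\section{Case Studies}

Each case has $p=2$, $\sigma_0=1$, one subspace of dimension one, and a single structural change at $\gamma^0=1/2$. Each satisfies A1 and A2. We take $N$ divisible by $8$. By (\ref{net}), the matrix $A=(\alpha,\pm\alpha)'$ has limiting off-diagonal coefficients
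\begin{equation}\label{two}
\pm(\alpha^2-\lambda_{1,0})_+/(\alpha^2+1).
\end{equation}

{\bf Case I. A constant threshold fails.} Take the stream of Section~2.1 with Gaussian noise and $\lambda_1(n)=n/2$. The limiting coefficients are $\pm1/4$, so A3, A4 and the hypotheses of Theorem~2 hold. We claim that, with probability tending to one, $\rho(\hat\gamma,\gamma^0)\ge1/4$ simultaneously for all $\lambda_2\le0.01\log N$.

Put $z=(9+0.06\log N)^{1/2}$. Suppose that for some $t$ the four numbers $y_{1,t}$, $y_{2,t}$, $y_{1,t+1}$ and $-y_{2,t+1}$ lie in $[z,2z]$. For any $\beta_{12}$, the residual of channel~1 is at least $z$ at time $t$ if $\beta_{12}\le0$, and at time $t+1$ otherwise. A common matrix therefore costs at least $z^2/2$ on these two observations. Each observation alone is fitted exactly by two coefficients of modulus at most $2$, at cost at most $2$.

If $t$ and $t+1$ lay in one fitted segment, we could make each a segment of its own and keep the old matrix on the remainder. Since $\lambda_1$ is linear, the objective would change by at most $3\lambda_2+4-z^2/2<0$. Hence $t$ is a fitted change-point.

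The four numbers are independent $N(\pm1,1)$ variables. As $z\ge3$, each lies in $[z,z+1]\subset[z,2z]$ with probability at least $(2\pi)^{-1/2}e^{-(z+2)^2/2}\ge e^{-2z^2}$. The pattern thus has probability at least $q=e^{-72}N^{-0.48}$. The first quarter of the sample contains $N/8$ disjoint pairs, and the probability that none shows the pattern is at most $e^{-qN/8}\to0$. This proves the claim.

\medskip
{\bf Case II. A3 cannot be deleted.} Modify Case~I by setting $x_t=(2,2)'$ on the second quarter. Only the basis function has been altered: $X_2=X_1$ still holds throughout the first half, and A4 still holds. The same data also satisfy A1--A4 with two change-points, at $N/4$ and $N/2$, since (\ref{two}) then gives the coefficients $1/4$, $7/10$ and $-1/4$. By Theorem 1(1), some fitted change-point is within $o_P(N)$ of $N/4$ whenever $\lambda_2=o_P(N)$. So for no such penalty does $\rho(\hat\gamma,1/2)$ tend to zero.

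\medskip
{\bf Case III. A4 cannot be deleted.} Take the stream of Section~2.1 with noise uniform on $\{-1,1\}$ and $\lambda_1(n)=5n$. A3 holds. Since $|y_{1,t}y_{2,t}|\le4$, the matrix $B=0$ minimizes every $Q_J$. All partitions then have the same cost apart from the segment penalty, so $\hat C=0$ for every $\lambda_2>0$.

\section{Discussion and Conclusions}

Under stability and identifiability, and for penalties in the range of Theorem~1, consistency of DSSL follows from one relative-error bound and one exchange of segments. Independence of the noise is used only for the partial-sum estimate (\ref{lln}) below, so the proof applies to any noise for which that estimate holds.

Three limitations remain. The dimension and the number of changes are fixed. The results concern exact solutions of (\ref{dssl}), and do not cover pruning rules that may discard the optimum. Finally, we do not claim that A3 is the weakest possible assumption. It generally fails when fixed smooth basis functions are sampled on finer and finer grids, and Case~II shows that DSSL can report a change of amplitude as a change of structure.

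\appendix
\section{Proof of Theorem 1}

Put
\[
m_t=L_t(B^0_t),\qquad r_t(B)=\frac{\sigma_0^2}{2}\min\{1,\|B-B_t^0\|^2\},\qquad M=\max_t m_t+\frac{\sigma_0^2}2 .
\]
The constant $M$ does not depend on $N$. Strong convexity gives
\begin{equation}\label{convex}
m_t+r_t(B)\le\min\{L_t(B),M\}.
\end{equation}

\noindent
{\bf Lemma 1.} {\it There is a positive $\eta=o_P(N)$ such that, for all $J$ and $B$,
\begin{align}
Q_J(B)&\ge\sum_{t\in J}\{m_t+r_t(B)\}-\eta,\label{lower}\\
Q_J(B^{(c)})&\le\sum_{t\in J}m_t+\eta\qquad\text{if $J$ lies in the $c$th true segment.}\label{upper}
\end{align}}

\noindent
{\it Proof.} Let $E_J=\sum_{t\in J}(y_ty_t'-\Sigma_t)$. We first check that
\begin{equation}\label{lln}
e_N:=\max_J\|E_J\|=o_P(N).
\end{equation}
Each $E_J$ is a difference of two partial sums of
\[
(x_tx_t'-G_t)+(x_t\epsilon_t'+\epsilon_tx_t')+(\epsilon_t\epsilon_t'-\sigma_0^2I).
\]
The largest partial sum of the first term is $o(N)$ by A3. That of the second is $O_P(\sqrt N)$ by Kolmogorov's maximal inequality, since A3 gives $\sum_t\|x_t\|^2=O(N)$. That of the third is $o_P(N)$ by the strong law, since $s_n=o(n)$ implies $\max_{n\le N}|s_n|=o(N)$. This proves (\ref{lln}). The last implication also gives $\xi_N:=\max_{n\le N}|\lambda_1(n)-\lambda_{1,0}n|=o(N)$.

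Set $\Delta=1+(e_N+p\,\xi_N)/\sigma_0^2$ and $\eta=M\Delta$. The diagonal of $B$ is zero, so $\|B\|_1\le\sum_{i\ne j}(1+\beta_{ij}^2)/2\le\frac p2\|I-B\|^2$. Also $L_t(B)\ge\frac{\sigma_0^2}2\|I-B\|^2$ for every $t$. Hence
\begin{equation}\label{relative}
\Big|Q_J(B)-\sum_{t\in J}L_t(B)\Big|\le\frac{e_N+p\,\xi_N}2\,\|I-B\|^2\le\frac{\Delta}{|J|}\sum_{t\in J}L_t(B).
\end{equation}
Taking $B=B^{(c)}$ gives (\ref{upper}). Since $Q_J\ge0$, (\ref{relative}) and (\ref{convex}) also give
\[
Q_J(B)\ge\Big(1-\frac\Delta{|J|}\Big)_{+}\sum_{t\in J}\{m_t+r_t(B)\}\ge\sum_{t\in J}\{m_t+r_t(B)\}-M\Delta,
\]
which is (\ref{lower}). \done

\medskip
Let $\hat B_t$ be the fitted matrix in use at time $t$, and put $R(U)=\sum_{t\in U}r_t(\hat B_t)$.

\medskip\noindent
{\bf Lemma 2.} {\it If $U$ is a union of $k$ consecutive fitted segments and meets $j$ true segments, then}
\begin{equation}\label{key}
R(U)+k(\lambda_2-\eta)\le j(\lambda_2+\eta).
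\end{equation}

\noindent
{\it Proof.} By (\ref{lower}), the $k$ segments contribute at least $\sum_{t\in U}m_t+R(U)+k(\lambda_2-\eta)$ to (\ref{dssl}). Replace them by the $j$ intersections of $U$ with the true segments, each with its matrix $B^{(c)}$. By (\ref{upper}), these contribute at most $\sum_{t\in U}m_t+j(\lambda_2+\eta)$. The replacement cannot lower the minimum. \done

\medskip\noindent
{\bf From $R$ to locations.} Let $\delta$ be the length of the shortest true segment, which is of order $N$. Put
\[
h=\min\Big\{\delta,\ \max_{1\le c\le C}\ \min_{1\le l\le\hat C}|\hat\tau_l-\tau_c^0|\Big\},
\]
with $h=\delta$ if $\hat C=0$. For some $c$, the interval $(\tau^0_c-h,\tau^0_c+h]$ lies in a single fitted segment $U_0$. The matrix fitted there is at distance at least $\frac12\|B^{(c)}-B^{(c+1)}\|$ from $B^0_t$ on one half of this interval. By A4, there is therefore a constant $a>0$ with
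\begin{equation}\label{loc}
a\,h\le R(U_0).
\end{equation}
If $h<\delta/2$, each true change-point has a fitted one within distance $h$, and these fitted points are distinct and in the same order. Thus
\begin{equation}\label{match}
h<\delta/2\quad\Longrightarrow\quad \hat C\ge C,\ \text{ and }\ \max_c|\hat\tau_c-\tau_c^0|\le h\ \text{ if }\hat C=C .
\end{equation}

\noindent
{\bf Part (1).} Apply (\ref{key}) to $U_0$, with $k=1$ and $j\le C+1$. By (\ref{loc}),
\[
a\,h\le C\lambda_2+(C+2)\eta=o_P(N).
\]
So $h<\delta/2$ with probability tending to one, and then $\rho(\gamma^0,\hat\gamma)\le(h+1)/N\pto0$.

\medskip\noindent
{\bf Part (2).} Apply (\ref{key}) to the whole sample and rearrange:
\begin{equation}\label{global}
R\big((0,N]\big)+(\hat C-C)(\lambda_2-\eta)\le2(C+1)\eta .
\end{equation}
Take $\lambda_{2,0}=(2C+3)\eta$. If $\lambda_2>\lambda_{2,0}$, then (\ref{global}) forces $\hat C\le C$. We have $h=o_P(N)$ from part (1), so (\ref{match}) gives both conclusions.

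\medskip\noindent
{\bf Part (3).} Work on the event $\hat C=C$. Now $\lambda_2$ drops out of (\ref{global}), so $R((0,N])=o_P(N)$. By (\ref{loc}) and (\ref{match}), $h=o_P(N)$ and $\hat\gamma_c\pto\gamma_c^0$. When $h<\delta/2$, the $c$th fitted and true segments share at least $\delta-2h$ points, so
\[
(\delta-2h)\,\frac{\sigma_0^2}2\min\{1,\|\hat B^{(c)}-B^{(c)}\|^2\}\le R\big((0,N]\big)=o_P(N).
\]
Hence $\hat B^{(c)}\pto B^{(c)}$.

It remains to verify the detection property. If row $i$ of $B^{(c)}$ were zero, the optimality condition for (\ref{net}) would give $\|A_i^{(c)}A_{-i}^{(c)\prime}\|_\infty\le\lambda_{1,0}$. So this row is nonzero, and with probability tending to one so is row $i$ of $\hat B^{(c)}$.

By A1, $\Sigma^{(c)}$ is block diagonal with respect to the groups. Let $D$ be the diagonal matrix with entries $1$ on one group and $-1$ elsewhere. Then $L_t(DBD)=L_t(B)$ on the $c$th true segment, and uniqueness gives $DB^{(c)}D=B^{(c)}$. So $B^{(c)}$ is block diagonal too.

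Let $J$ be the $c$th fitted segment and $S=|J|^{-1}\sum_{t\in J}y_ty_t'$. By (\ref{lln}) and $h=o_P(N)$, we have $S\pto\Sigma^{(c)}$. If $\hat\beta^{(c)}_{ij}\neq0$, differentiating $Q_J$ in that entry gives
\[
\big|\{(I-\hat B^{(c)})S\}_{ij}\big|=\lambda_1(|J|)/|J| .
\]
For $i$ and $j$ in different groups, the left side tends in probability to $|\{(I-B^{(c)})\Sigma^{(c)}\}_{ij}|=0$, while the right side tends to $\lambda_{1,0}>0$. Hence all such entries vanish with probability tending to one. \done

\section{Proof of Theorem 2}

The threshold was used only to obtain $\hat C\le C$, so it suffices to prove this inequality with probability tending to one. All constants below depend only on the model.

We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) in the following form. If $Z_1,\dots,Z_n$ are independent and centered, with sub-exponential norms at most $b$, then $P\{|\sum Z_t|>K_0b(\sqrt{ns}+s)\}\le2e^{-s}$ for all $s>0$, where $K_0$ is an absolute constant. The partial sums in A3 are bounded, so the $x_t$ are bounded, and the inequality applies to the entries of $y_ty_t'-\mathbb E\,y_ty_t'$. Take $s=3\log N$ and a union bound over entries and intervals. With probability tending to one,
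\[
\|E_J\|\le K_1\big(\sqrt{|J|\log N}+\log N\big)\quad\text{for all }J .
\]
Work on this event. Choose $K_2\ge1$ so that $|J|>K_2\log N$ implies $\|E_J\|\le\sigma_0^2|J|/2$.

Let $J$ lie in the $c$th true segment, and put $w=\|I-B^{(c)}\|$ and $u=\|B-B^{(c)}\|$. We have $Q_J(B)=\sum_{t\in J}L_t(B)+\frac12\tr\{(I-B)E_J(I-B)'\}$. If $|J|>K_2\log N$, strong convexity gives
\begin{align*}
Q_J(B^{(c)})-Q_J(B)&\le\|E_J\|\Big(wu+\frac{u^2}2\Big)-\frac{\sigma_0^2|J|}2u^2\\
&\le\|E_J\|wu-\frac{\sigma_0^2|J|}4u^2\le\frac{w^2\|E_J\|^2}{\sigma_0^2|J|}.
\end{align*}
Otherwise, $Q_J(B^{(c)})-Q_J(B)\le Q_J(B^{(c)})\le M|J|+w^2\|E_J\|/2$. In both cases the difference is at most $K_3\log N$, uniformly in $J$ and $B$.

The fitted and true change-points together cut $(0,N]$ into at most $\hat C+C+1$ such intervals. Since $\lambda_1$ is linear, $Q_J(B)$ is additive in $J$. Comparing the solution of (\ref{dssl}) with the true partition and the matrices $B^{(c)}$ therefore gives
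\[
\lambda_2(\hat C-C)\le(\hat C+C+1)K_3\log N .
\]
If $\hat C>C$, this implies $\lambda_2\le(2C+2)K_3\log N$. So $K=(2C+2)K_3$ suffices. \done

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Bardet, J.-M., W. Kengne, and O. Wintenberger (2010). Detecting multiple change-points in general causal time series using penalized quasi-likelihood. arXiv:1008.0054.

\item Bartlett, P. L. and S. Mendelson (2006). Empirical minimization. {\em Probability Theory and Related Fields} 135, 311--334.

\item Boysen, L., A. Kempe, V. Liebscher, A. Munk, and O. Wittich (2009). Consistencies and rates of convergence of jump-penalized least squares estimators. {\em The Annals of Statistics} 37, 157--183.

\item Elhamifar, E. and R. Vidal (2013). Sparse subspace clustering: Algorithm, theory, and applications. {\em IEEE Transactions on Pattern Analysis and Machine Intelligence} 35, 2765--2781.

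\item Lavielle, M. (1999). Detection of multiple changes in a sequence of dependent variables. {\em Stochastic Processes and their Applications} 83, 79--102.

\item Lavielle, M. and E. Moulines (2000). Least-squares estimation of an unknown number of shifts in a time series. {\em Journal of Time Series Analysis} 21, 33--59.

\item Lin, K., J. Sharpnack, A. Rinaldo, and R. J. Tibshirani (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates. arXiv:1606.06746.

\item Meinshausen, N. and P. B\"uhlmann (2006). High-dimensional graphs and variable selection with the lasso. {\em The Annals of Statistics} 34, 1436--1462.

\item Rinaldo, A., D. Wang, Q. Wen, R. Willett, and Y. Yu (2021). Localizing changes in high-dimensional regression models. In {\em International Conference on Artificial Intelligence and Statistics}. arXiv:2010.10410.

\item Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge University Press.

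\item Wang, D., Y. Yu, and A. Rinaldo (2020). Univariate mean change point detection: Penalization, CUSUM and optimality. {\em Electronic Journal of Statistics} 14, 1917--1961.

\item Wang, Y.-X. and H. Xu (2013). Noisy sparse subspace clustering. In {\em International Conference on Machine Learning}, pp.\ 89--97.

\item Xu, R., J. Wu, X. Yue, and Y. Li (2020). Online structural change-point detection of high-dimensional streaming data via dynamic sparse subspace learning. arXiv:2009.11713.

\item Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. {\em Statistics \& Probability Letters} 6, 181--189.

\item Zhang, C., H. Yan, S. Lee, and J. Shi (2020). Dynamic multivariate functional data modeling via sparse subspace learning. {\em Technometrics}. arXiv:1804.03797.

\item Zheng, C., I. A. Eckley, and P. Fearnhead (2019). Consistency of a range of penalised cost approaches for detecting multiple changepoints. arXiv:1911.01716.
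\end{list}

\end{document}
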